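# A SHORT PROOF OF WEAK CONVERGENCE FOR A BREGMAN PROJECTION METHOD FOR VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Gibali's weak convergence theorem for the Popov-type subgradient extragradient method with Bregman projections. The setting is a solvable variational inequality in a real Hilbert space with a monotone, $L$-Lipschitz mapping. The Bregman distance comes from a differentiable, $\sigma$-strongly convex function whose gradient is sequentially weak-to-weak continuous. The proof rests on one energy, the unweighted sum of two Bregman distances, and covers every step size $0<\lambda<\sigma/(2L)$. In the normalization $\sigma=1$ used by Gibali, this range contains the original range $0<\lambda<(\sqrt2-1)/L$.

*2020 Mathematics Subject Classification.* 47J20, 65K15.

*Key words and phrases.* Variational inequalities, Popov's method, subgradient extragradient method, Bregman distance, weak convergence.

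## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\to\mathcal H$. The variational inequality for these data asks for $x^*\in C$ with

$$\langle \mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

We write $\mathrm{Sol}(\mathcal F,C)$ for its set of solutions.

For monotone Lipschitz $\mathcal F$, a step of Korpelevich's extragradient method [10] costs two values of $\mathcal F$ and two projections onto $C$. Popov [17] saved one value of $\mathcal F$ by reusing an old one. Censor, Gibali and Reich [4] replaced one projection onto $C$ by a projection onto a half-space. Malitsky and Semenov [12] combined the two savings, and Semenov [19] studied Popov's method with Bregman distances.

Gibali [8] brought these three features together in Algorithm 3.1 below. The main theorem of that paper, [8, Theorem 3.7], asserts weak convergence to a solution for $0<\lambda<(\sqrt2-1)/L$. It assumes that (1.1) is solvable, that $\mathcal F$ is monotone and $L$-Lipschitz, and that the Bregman distance $D_f$ comes from a differentiable strongly convex $f$ with sequentially weak-to-weak continuous gradient. The modulus of strong convexity is normalized there to $\sigma=1$; see Remark 3.6.

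We prove this theorem under the same assumptions, for any modulus $\sigma>0$ and all $0<\lambda<\sigma/(2L)$. The whole argument concerns the function

$$E_k(u)=D_f(u,x^k)+D_f(x^k,y^{k-1}),$$

where $x^k$ and $y^k$ are the iterates. At a solution, $E_k$ decreases in each step by at least a fixed fraction of $E_k(y^k)$. Moreover, $E_k-f$ is affine. The first fact controls the iterates, and the second identifies their limit.

Section 2 fixes notation, and Section 3 contains the algorithm and the proof. Section 4 gives two examples concerning the hypotheses, which the proof does not use. Section 5 concludes.

### 1.1. Relation to previous work

The proof in [8] follows [19], with constants taken from Malitsky [11]. It bounds an error term by two weighted quadratic inequalities and obtains a recursion with three different coefficients. It then passes to the limit in a projection inequality and finishes with two Opial-type lemmas. The passage to the limit, in [8, (3.14)], needs more justification than is given there; see Example 4.2.

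The simplest proof we know of convergence of the iterates for a Bregman form of Popov's method is Orabona's account [16, Section 5] of the argument in [19]. It treats finite-dimensional saddle-point problems, with both projections onto $C$, $\sigma=1$ and $\lambda<1/(3L)$. It also uses a recursion with three coefficients. Its final step needs a norm-convergent subsequence, which is not available here.

Several of our ingredients are known.

- Inequality (3.7) and the bound on its error term are the standard estimates for two proximal steps from a common point. See Nemirovski [14], Chiang et al. [7], Rakhlin and Sridharan [18], and the recent treatment in [5].
- The threshold $1/(2L)$ appears in the Euclidean ergodic rate of Hsieh et al. [9, Theorem 1]. It also appears in the finite-dimensional Bregman descent inequality of Azizian et al. [1, Lemma B.1], the closest predecessor of our Lemma 3.5. That inequality relies on a separate nonexpansiveness lemma for the proximal mapping.
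- We end with the classical arguments of Minty [13] and Opial [15], both written out in full. For Bregman versions of the latter, see [2].

Our contribution is an arrangement that removes three pieces of work.

1. There are no weights to choose or balance. The energy contains no parameter, and its guaranteed decrease is expressed by the same function.
2. No nonexpansiveness lemma or weighted Young inequality is needed. The basic inequality (3.7), evaluated at $u=y^k$, bounds its own error term.
3. A single identity, (3.5), shows both that weak cluster points are solutions and that there is only one. It replaces the limit in the projection inequality and both Opial-type lemmas. Gradients are paired only with fixed vectors, so weak continuity applies directly.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence.

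**Definition 2.1.** A mapping $G:\mathcal H\to\mathcal H$ is

- *monotone* if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y$;
- *$L$-Lipschitz* if $\|G(x)-G(y)\|\le L\|x-y\|$ for all $x,y$;
- *sequentially weak-to-weak continuous* if $x^k\rightharpoonup x$ implies $G(x^k)\rightharpoonup G(x)$.

**Definition 2.2.** The *Bregman distance* [3] of a differentiable function $f:\mathcal H\to\mathbb R$ is

$$D_f(u,x):=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .$$

The function $f$ is *$\sigma$-strongly convex*, where $\sigma>0$, if

$$D_f(u,x)\ge\frac\sigma2\|u-x\|^2\quad\text{for all }u,x\in\mathcal H. \tag{2.1}$$

From now on $f$ is such a function. For $\xi\in\mathcal H$, the function $f-\langle\xi,\cdot\rangle$ is strongly convex and lower semicontinuous. It therefore has a unique minimizer $p$ on each nonempty closed convex set $K$. Taking $K=\mathcal H$ shows that $\nabla f$ is bijective. In general, $p=\Pi_K((\nabla f)^{-1}(\xi))$, where

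$$\Pi_K(x):=\operatorname*{argmin}_{w\in K}D_f(w,x)$$

is the *Bregman projection*. The first-order condition at $p$ reads

$$\langle\xi-\nabla f(p),w-p\rangle\le0\quad\text{for all }w\in K. \tag{2.2}$$

Expanding the definition of $D_f$ gives the three-point identity [6]

$$\langle\nabla f(x)-\nabla f(p),w-p\rangle=D_f(w,p)+D_f(p,x)-D_f(w,x). \tag{2.3}$$

## 3. The algorithm

The following is [8, Algorithm 3.1], with a minus sign restored that is missing from the printed definition of $T_k$.

**Algorithm 3.1.** Fix $\lambda>0$ and $x^0,y^0,y^{-1}\in\mathcal H$. For $k\ge0$, set

$$T_k:=\{w\in\mathcal H\mid\langle\nabla f(x^k)-\lambda\mathcal F(y^{k-1})-\nabla f(y^k),w-y^k\rangle\le0\}, \tag{3.1}$$

which is a closed half-space or all of $\mathcal H$, and compute

$$\begin{cases}x^{k+1}=\Pi_{T_k}\big((\nabla f)^{-1}(\nabla f(x^k)-\lambda\mathcal F(y^k))\big),\\[2pt] y^{k+1}=\Pi_C\big((\nabla f)^{-1}(\nabla f(x^{k+1})-\lambda\mathcal F(y^k))\big).\end{cases} \tag{3.2}$$

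For $k\ge1$, the second line of (3.2) and (2.2) give $y^k\in C\subseteq T_k$. Only these indices are used below.

### 3.1. Convergence

The hypotheses are those of [8], with the modulus $\sigma$ kept explicit.

**Condition 3.2.** $\mathrm{Sol}(\mathcal F,C)\ne\emptyset$.

**Condition 3.3.** $\mathcal F$ is monotone and $L$-Lipschitz, with $L>0$.

**Condition 3.4.** $f:\mathcal H\to\mathbb R$ is differentiable and $\sigma$-strongly convex, and $\nabla f$ is sequentially weak-to-weak continuous.

For $k\ge1$ and $u\in\mathcal H$, define

$$E_k(u):=D_f(u,x^k)+D_f(x^k,y^{k-1}). \tag{3.3}$$

By (2.1) and the definition of $D_f$, respectively, all $u,v\in\mathcal H$ satisfy

$$E_k(u)\ge\frac\sigma2\big(\|u-x^k\|^2+\|x^k-y^{k-1}\|^2\big)\ge\frac\sigma4\|u-y^{k-1}\|^2, \tag{3.4}$$

$$E_k(u)-E_k(v)=f(u)-f(v)-\langle\nabla f(x^k),u-v\rangle. \tag{3.5}$$

**Lemma 3.5.** *Under Conditions 3.3 and 3.4, put $\theta:=(2\lambda L/\sigma)^2$. For all $k\ge1$ and $u\in C$, the iterates of Algorithm 3.1 satisfy*

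$$E_{k+1}(u)+(1-\theta)E_k(y^k)\le E_k(u)+\lambda\langle\mathcal F(u),u-y^k\rangle. \tag{3.6}$$

*Proof.* Apply (2.2) to the projection $x^{k+1}$ with $w=u\in T_k$, and apply (3.1) to the point $x^{k+1}\in T_k$. By (2.3), the two resulting inequalities are

$$\begin{aligned}D_f(u,x^{k+1})+D_f(x^{k+1},x^k)-D_f(u,x^k)&\le\lambda\langle\mathcal F(y^k),u-x^{k+1}\rangle,\\ D_f(x^{k+1},y^k)+D_f(y^k,x^k)-D_f(x^{k+1},x^k)&\le\lambda\langle\mathcal F(y^{k-1}),x^{k+1}-y^k\rangle.\end{aligned}$$

With $e_k:=\lambda\langle\mathcal F(y^k)-\mathcal F(y^{k-1}),y^k-x^{k+1}\rangle$, their sum is

$$E_{k+1}(u)+E_k(y^k)-E_k(u)\le\lambda\langle\mathcal F(y^k),u-y^k\rangle+e_k. \tag{3.7}$$

For $u=y^k$ this says $E_{k+1}(y^k)\le e_k$. Hence, by (3.4) and Lipschitz continuity,

$$\sigma\|x^{k+1}-y^k\|^2\le e_k\le\lambda L\|y^k-y^{k-1}\|\,\|x^{k+1}-y^k\|.$$

Thus $\|x^{k+1}-y^k\|\le(\lambda L/\sigma)\|y^k-y^{k-1}\|$. Substituting this on the right and using (3.4) again, we get

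$$e_k\le\frac{\lambda^2L^2}{\sigma}\|y^k-y^{k-1}\|^2\le\theta E_k(y^k).$$

Insert this in (3.7), and note that $\langle\mathcal F(y^k),u-y^k\rangle\le\langle\mathcal F(u),u-y^k\rangle$ by monotonicity. □

**Remark 3.6.** The normalization $\sigma=1$ enters [8] through its inequality (2.14), and Example 4.1 shows that the theorem stated there needs some such normalization. Since $\sqrt2-1<1/2$, the next theorem contains [8, Theorem 3.7].

**Theorem 3.7.** *Under Conditions 3.2–3.4, let $0<\lambda<\sigma/(2L)$. Then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 3.1 converge weakly to the same point of $\mathrm{Sol}(\mathcal F,C)$.*

*Proof.* Let $z$ be any solution. For $u=z$, the last term of (3.6) is nonpositive, because $y^k\in C$. Since $\theta<1$, the nonnegative sequence $\{E_k(z)\}$ is nonincreasing and so converges, and $E_k(y^k)\to0$. By (3.4), $\{x^k\}$ is bounded, $y^k-x^k\to0$ and $x^{k+1}-y^k\to0$.

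*Every weak cluster point is a solution.* Let $x^{k_i}\rightharpoonup p$. Then also $y^{k_i}\rightharpoonup p$ and $x^{k_i+1}\rightharpoonup p$, and $p\in C$ because $C$ is weakly closed. For $u\in C$, (3.6) and (3.5) give

$$\begin{aligned}\lambda\langle\mathcal F(u),y^k-u\rangle&\le E_k(u)-E_{k+1}(u)\\&=E_k(z)-E_{k+1}(z)+\langle\nabla f(x^{k+1})-\nabla f(x^k),u-z\rangle.\end{aligned} \tag{3.8}$$

Along $k=k_i$ the right side tends to $0$, since $\{E_k(z)\}$ converges and both gradients tend weakly to $\nabla f(p)$. So $\langle\mathcal F(u),u-p\rangle\ge0$ for all $u\in C$. Given $w\in C$, take $u=p+t(w-p)$ with $0<t\le1$, divide by $t$ and let $t\to0$. This yields $\langle\mathcal F(p),w-p\rangle\ge0$, so $p\in\mathrm{Sol}(\mathcal F,C)$.

*There is only one weak cluster point.* Let $p$ and $q$ be weak cluster points of $\{x^k\}$. Both are solutions, so $\{E_k(p)\}$ and $\{E_k(q)\}$ converge. By (3.5), so does $\langle\nabla f(x^k),p-q\rangle$. Computing its limit along the two subsequences gives

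$$0=\langle\nabla f(p)-\nabla f(q),p-q\rangle=D_f(p,q)+D_f(q,p)\ge\sigma\|p-q\|^2 .$$

The bounded sequence $\{x^k\}$ thus has exactly one weak cluster point, and so converges weakly to it. The same holds for $\{y^k\}$, since $y^k-x^k\to0$. □

## 4. Examples

The first example shows that the bound on $\lambda$ must depend on $\sigma$.

**Example 4.1.** Let $\mathcal H=C=\mathbb R$, $\mathcal F(x)=x$ and $f(x)=x^2/6$. Conditions 3.2–3.4 hold with $L=1$ and $\sigma=1/3$. Take $\lambda=1/3<\sqrt2-1$ and $(x^0,y^0,y^{-1})=(0,1,-1)$. Every $T_k$ equals $\mathbb R$, and (3.2) becomes

$$x^{k+1}=x^k-y^k,\qquad y^{k+1}=x^{k+1}-y^k.$$

Hence $y^{k+1}=y^{k-1}-y^k$, and $y^0,y^1,\dots$ is the unbounded sequence $1,-2,3,-5,8,\dots$.

The second example explains why we take limits in (3.8) rather than in a projection inequality. The latter route, followed in [8, (3.14)], discards the term

$$\langle\nabla f(x^{k_i+1})-\nabla f(x^{k_i}),u-x^{k_i+1}\rangle,$$

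in which both factors vary. Condition 3.4, weak convergence and $x^{k_i+1}-x^{k_i}\to0$ do not by themselves justify this.

**Example 4.2.** On $\mathcal H=\ell^2$, let

$$\psi_n(t):=\min\{1,n\max\{t-1,0\}\},\qquad f(x):=\frac12\|x\|^2+\sum_{n\ge1}\int_0^{x_n}\psi_n(t)\,dt.$$

The sum is locally finite and its terms are convex. So $f$ is continuously differentiable and $1$-strongly convex, with $(\nabla f(x))_n=x_n+\psi_n(x_n)$. This gradient is continuous in each coordinate and satisfies $\|\nabla f(x)\|\le2\|x\|$. It is therefore sequentially weak-to-weak continuous.

Let $w^n$ be the $n$th unit vector, and let $v^n:=(1+1/n)w^n$. Both sequences tend weakly to $0$, and $w^n-v^n\to0$. Yet for every $u\in\ell^2$,

$$\langle\nabla f(w^n)-\nabla f(v^n),u-w^n\rangle=(1+1/n)(1-u_n)\to1.$$

This concerns only that step of the proof in [8]; we do not claim that these points are iterates of the algorithm. In (3.8) the second factor is the fixed vector $u-z$, so the difficulty does not arise.

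## 5. Conclusions

Under Conditions 3.2–3.4, the weak convergence of Algorithm 3.1 follows from one inequality, (3.6), and one identity, (3.5). The argument covers all $0<\lambda<\sigma/(2L)$. We do not address whether this bound is optimal.

The proof uses the inner product only as a duality pairing. It therefore applies unchanged, under the same conditions, in a real reflexive Banach space $X$. There $\mathcal F$ and $\nabla f$ take values in $X^*$, and the Lipschitz condition is measured in the dual norm. This gives a Banach space extension, one of the directions suggested in [8, Section 5].
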